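\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hC}{\widehat{\cC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Worst-Case Error of the Large Volume Principle\\in Realizable Transductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Vapnik's \emph{large volume principle} ranks the labelings of a data set by the volume of the hypotheses that generate them. We determine, up to constant factors, the worst-case expected test error of the consistent labeling of largest volume. The setting is realizable, with scores linear in label-dependent features, an ellipsoidal hypothesis space, and $l\le n/2$ of the $n$ data labeled at random. With $c$ labels and dimension $3\le d\le l$, the error is of order
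\[ \min\Big\{1,\ \frac dl\ln\big(c\min\{n/l,\,l/d\}\big)\Big\}. \]
With margin $1/M$ in unrestricted dimension, for fixed $c$ and for $M$ and $l/M^2$ above absolute constants, it is of order
\[ \min\Big\{1,\ \frac{M^2}{l}\min\big\{\Lambda,\,(n/l)^{\vartheta}\sqrt\Lambda\big\}\Big\},
\qquad \Lambda=\ln(e+n/M^2), \]
where $\vartheta=1/3$ for two labels and $\vartheta=1/2$ for three or more. For halfspaces in $\bR^d$ the principle is therefore minimax optimal when $n=O(l)$. Under a margin assumption alone, sufficiently many unlabeled data can raise its error to a constant, however many data are labeled.
\end{abstract}

\section{Introduction}

The \emph{large volume principle} (LVP) was proposed for hyperplanes by \citet{vapnik82}. Once the labeled and unlabeled data are observed, the hypotheses fall into finitely many \emph{equivalence classes}, one for each labeling, and LVP prefers the classes that fill more of the hypothesis space. \citet{elyaniv08} developed it as an alternative to the large margin principle and replaced the volume by a tractable approximation. \citet{niu14} carried the hypothesis space and the approximation over to problems with several labels.

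These methods rest on the premise that the consistent labeling of largest volume would be a good prediction if one could find it. Their analyses, however, concern the approximations. In this paper we ask how accurate the largest-volume labeling itself is, and how its accuracy depends on the numbers of unlabeled data and of labels.

Two kinds of earlier bounds apply to this labeling. The first uses only its consistency. It gives error $O((d/l)\ln(el/d))$ for halfspaces in $\bR^d$ and $l$ labeled data \citep{blumer89}. Coupon-collector constructions show that a badly chosen consistent hypothesis can need the logarithm (\citealp{auer07}; see \citealp{kontorovich26} for halfspaces), and with $c$ labels it can need a factor $\ln c$ \citep{daniely14}. The maximum margin hyperplane needs no logarithm \citep{vapnik98,bousquet20}. The second kind is the Occam or PAC-Bayes bound in terms of the logarithm of the inverse volume \citep{derbeko04,bernstein21}, which a margin controls \citep{herbrich02}. Neither kind tells us whether maximizing the volume is better than choosing an arbitrary consistent labeling of reasonable volume. There are also average-case results for targets drawn from the prior \citep{haussler94}. In that model \citet{graepel99} observed that nothing is gained by treating test points jointly.

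We give matching upper and lower bounds for fixed, realizable labelings when at least half of the $n$ data are unlabeled. There are three main findings.
\begin{itemize}
\item In dimension $3\le d\le l$, LVP exceeds the minimax rate $d/l$ by a factor of order $\ln(c\min\{n/l,l/d\})$, until its error becomes constant (Theorem~\ref{thm:dim}). With two labels it is optimal for $n=O(l)$, and it is as bad as the worst consistent rule for $n\ge l^2/d$.
\item At margin $1/M$, with two labels and with $M$ and $l/M^2$ large enough, its worst-case error grows like the cube root of $n/l$ until it meets the Occam bound $(M^2/l)\ln(e+n/M^2)$ or becomes constant (Theorem~\ref{thm:margin}). In particular, LVP has no margin guarantee that tends to zero with $l$ uniformly in $n$.
\item For any fixed number $c\ge3$ of labels, with label-dependent features, the cube root becomes a square root. The cause is that two wrong labels can split a volume between them.
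\end{itemize}
The upper bound in terms of dimension comes from a geometric fact: the number of classes with at most $k$ errors that LVP can ever select is bounded independently of $n$ (Theorem~\ref{thm:count}).

Section~2 reviews the binary volume, and Section~3 gives the multi-class setting. Section~4 states the results, and Section~5 constructs the data sets that attain the bounds. The proofs are in the appendix.

\section{Binary Volume}

In \citet{elyaniv08}, a symmetric positive-definite matrix $Q\in\bR^{n\times n}$ describes the data. The hypothesis space is the ellipsoid
\[ \cH_Q=\{h\in\bR^n\mid h^\top Qh\le1\}, \]
and $h$ labels the $i$-th point by the sign of $h_i$. The substitution $h=Q^{-1/2}w$ turns $\cH_Q$ into the unit ball and each orthant into a cone. The fraction of the ball occupied by a cone equals the standard Gaussian measure of that cone, so volumes can be compared through Gaussian measures.

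A labeling $y\in\{-1,+1\}^n$ has \emph{margin} $1/M$ if there is an $h\in\bR^n$ with
\begin{equation}\label{eq:marginQ}
h^\top Qh\le M^2\quad\text{and}\quad y_ih_i\ge\sqrt{(Q^{-1})_{i,i}}\ \text{ for all } i.
\end{equation}
This is the usual normalized margin for the kernel matrix $Q^{-1}$.

\section{Multi-class Volume}

\subsection{Problem settings}

There are $n$ points, indexed by $[n]=\{1,\ldots,n\}$, with fixed labels $y_i\in[c]$, where $c\ge2$. Points may be repeated. A set $I\subset[n]$ of size $l$ is drawn uniformly at random and its labels are revealed. Throughout the paper,
\[ 1\le l\le n/2. \]
The \emph{test error} is the fraction of the $n-l$ unlabeled points that are predicted wrongly.

\subsection{Definitions}

Point $i$ has distinct feature vectors $\psi_{i,1},\ldots,\psi_{i,c}\in\bR^d$. Almost every hypothesis $w\in\bR^d$ assigns it a unique label $\argmax_j\ip{w}{\psi_{i,j}}$. The hypothesis space is an origin-centered ellipsoid, which we take to be the unit ball after a linear change of the features. An \emph{equivalence class} is a nonempty open cone consisting of all $w$ that generate a given labeling without ties. Its \emph{volume} is its standard Gaussian measure $\mu$.

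For $c=2$ this is the model of homogeneous halfspaces, and it contains Section~2. It also contains the space $\cH_{P,Q}=\{H\in\bR^{n\times c}\mid\tr(H^\top QHP)\le1\}$ of \citet{niu14}, by taking the columns of $(P\otimes Q)^{-1/2}$ as features. They predict by the largest response but form classes by the signs of all responses. We form classes by the predicted labeling.

We always assume \emph{realizability}: the true labeling has a class. Put
\[ a_{i,j}=\frac{\psi_{i,y_i}-\psi_{i,j}}{\|\psi_{i,y_i}-\psi_{i,j}\|},\qquad
K_i=\{w\mid\ip{a_{i,j}}{w}>0\text{ for all }j\ne y_i\},\qquad V_J=\bigcap_{i\in J}K_i. \]
Thus $V_J$ is the set of hypotheses that are correct on $J$. We write $\mu_J$ for $\mu$ conditioned on $V_J$, and $b_J$ for the mean of $\mu_J$. The problem has \emph{margin} $1/M$ if some $w^*$ with $\|w^*\|\le M$ satisfies $\ip{a_{i,j}}{w^*}\ge1$ for all $i$ and all $j\ne y_i$. For the space $\cH_Q$ this is \eqref{eq:marginQ}.

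\section{Largest-Volume Transduction}

\subsection{Model}

\emph{Largest-volume transduction} (LVT) applies LVP without approximation. It returns the labeling of a class
\[ \hC\in\argmax\{\mu(\cC)\mid \cC\text{ is a class and }\cC\subseteq V_I\}. \]
Ties may be broken in any way that does not use the hidden labels. We denote the test error of LVT by $\err$.

Two classical rules serve as benchmarks. The maximum margin classifier of the labeled data has expected test error at most $d/(l+1)$, by the leave-one-out argument. The perceptron stopped at a random time has expected test error at most $M^2/(l+1)$. No rule improves on the order $d/l$ in the worst case (see Appendix~\ref{app:dimlow}).

\subsection{Theoretical analyses}

The letter $C$ denotes absolute constants that may change from line to line, and a subscript indicates dependence on a parameter. Call a class \emph{selectable} if, for some $J\subseteq[n]$, it is a largest class contained in $V_J$. Already for halfspaces in $\bR^3$ there can be $n$ classes with exactly one error. Only a bounded number of them can be selected.

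\begin{theorem}[Selectable classes]\label{thm:count}
In every realizable problem, the number of selectable classes that mislabel at most $k$ points is at most $(e^2c^4)^d(1+k/d)^{3d}$.
\end{theorem}

\begin{theorem}[Error in terms of dimension]\label{thm:dim}
Let $c\ge2$ and $3\le d\le l\le n/2$. The supremum of $\bE\err$ over realizable problems in $\bR^d$ with $c$ labels is within absolute constant factors of
\[ \min\Big\{1,\ \frac dl\,\ln\Big(c\,\min\Big\{\frac nl,\frac ld\Big\}\Big)\Big\}. \]
Moreover, in every such problem and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\err\le C\,\frac{d\ln(cn/l)+\ln(1/\delta)}{l}.
\end{equation}
\end{theorem}

The spaces $\cH_Q$ and $\cH_{P,Q}$ have dimension at least $n$, so they call for a dimension-free analysis. Define
\[ \Lambda=\ln\Big(e+\frac n{M^2}\Big),\qquad
\vartheta=\begin{cases}1/3,&c=2,\\ 1/2,&c\ge3,\end{cases} \]
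\[ \Gamma=\min\Big\{1,\ \frac{M^2}{l}\min\Big\{\Lambda,\ \Big(\frac nl\Big)^{\vartheta}\sqrt\Lambda\Big\}\Big\}. \]

\begin{theorem}[Error in terms of margin]\label{thm:margin}
Let $c\ge2$ and $l\le n/2$.
\begin{enumerate}
\item[(a)] Every problem with margin $1/M$, in any dimension, has $\bE\err\le C_c\Gamma$.
\item[(b)] There is an absolute constant $C_0$ such that, if $M\ge12$ and $l\ge C_0M^2$, some problem with margin $1/M$ has $\bE\err\ge\Gamma/C$. For $c=2$ it can be chosen to have the form $\cH_Q$ with $Q$ positive definite.
\end{enumerate}
\end{theorem}

For example, fix $M=12$ and any large $l$. Once $n\ge M^2e^{l/M^2}$, the worst-case error of LVT is at least an absolute constant, while the perceptron, which ignores the unlabeled data, has error at most $144/l$.

The upper bounds show that the dependence on $n$ can be removed by limiting how many points are labeled jointly.

\begin{corollary}[Batches]
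In a realizable problem, split the unlabeled points uniformly at random into batches of prescribed sizes between $l$ and $2l$. Run LVT on the labeled points together with one batch at a time. The expected test error is at most $C(d/l)\ln c$ in dimension $d\ge3$, and at most $C_c(M^2/l)\sqrt{\ln(e+l/M^2)}$ at margin $1/M$.
\end{corollary}

Indeed, given the union of $I$ and one batch, $I$ is a uniform $l$-subset of between $2l$ and $3l$ points. Theorems~\ref{thm:dim} and~\ref{thm:margin}(a) then apply, and the first bound is trivial if $d>l$.

\section{Hard Data Sets}

In both constructions a point may use fewer than $c$ labels. The remaining labels receive distinct features strictly between those of the true label and one other label. This changes neither the classes nor the margin.

\subsection{Bounded dimension}\label{sec:planar}

The idea is that a few points, which are likely to stay unlabeled, cut the region of accurate hypotheses into small classes and spare certain inaccurate ones.

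We parametrize the half of $\bR^3$ with $w_0>0$ by $w=w_0(1,\eta z_1,\eta z_2)$, where $\eta>0$ is small. An affine function of $(z_1,z_2)$, multiplied by $w_0$, is a linear score. A single point can then do either of two things.
\begin{itemize}
\item It can \emph{impose} up to $c-1$ affine constraints $f>0$. Its true label has score $0$, and the other labels have the scores $-f$.
\item It can \emph{cut} an affine function $f$ at up to $c-1$ thresholds $t_1<t_2<\cdots$. Label $j$ has score $\sum_{j'<j}(f-t_{j'})$, so the predicted label identifies the interval containing $f$.
\end{itemize}

Fix integers $m,k\ge1$. Each of the four constraints of the box
\[ 0<z_1<m+1,\qquad 0<z_2<(m+1)^2 \]
is imposed by $k$ points. For $j\in[m]$, the constraint
\begin{equation}\label{eq:ear}
z_2-2jz_1+j^2>1/2
\end{equation}
is imposed by each point of a set $S_j$ of $k$ further points. Let $\Pi$ be the polygon defined by all $m+4$ constraints. It contains $(1,2)$, and a generic hypothesis in $\Pi$ generates the true labels.

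Put $\varepsilon=1/(4(m+1)^2)$, $\rho=\varepsilon/16$ and $z_1'=z_1+\varepsilon z_2$. The $j$-th \emph{windows} of $z_1$ and $z_1'$ are
\[ |z_1-j|<\rho\qquad\text{and}\qquad |z_1'-j-\varepsilon j^2|<\rho. \]
For each of $z_1$ and $z_1'$, we add points that cut $[0,m+2]$ into the $m$ windows and further intervals of length at most $\rho/2$. This takes at most $Cm^3$ thresholds. We call the whole configuration a \emph{block}.

\subsection{Bounded margin}\label{sec:barrier}

It suffices to consider $c\in\{2,3\}$. We use a large absolute integer $R\ge40$ and a small absolute constant $\epsilon\in(0,1/3)$, both chosen in Appendix~\ref{app:marlow}. Put
\[ B=M^2/25,\qquad T=\big\lfloor\epsilon\min\{\sqrt\Lambda,(n/l)^\vartheta\}\big\rfloor,\qquad
N=\big\lfloor B\sqrt\Lambda\,(T+1)\big\rfloor, \]
\[ m=\lfloor\min\{\epsilon N,\,l/4\}\rfloor. \]
All points share the first two coordinates of $w$, through
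\[ s=w_1/\sqrt B,\qquad r=(w_2-w_1)/\sqrt B,\qquad \sigma=s/\sqrt\Lambda. \]
Each distinct point also has private coordinates $\xi,\xi'$ of $w$. Every true label is $1$. A point is predicted to have label $1$ when a linear function, its \emph{gate}, is positive. Otherwise it gets label $2$, except as specified below. There are three groups of points.
\begin{itemize}
\item \emph{Targets.} There are $m$ points with gate $r+\xi$. Each is repeated $\lfloor n/l\rfloor$ times, and its copies share $\xi$.
\item \emph{Barrier.} This group is empty if $T=0$. Otherwise it has $N$ distinct points at each level $j$, with gate $r-\Delta_j\sigma+\xi$. For $c=2$, the levels are $j=0,\ldots,T-1$, and $\Delta_j=j$. For $c=3$, the levels are $j=R,\ldots,R(T+1)$, and
\[ p_j=R(T+1)/j,\qquad \Delta_j=p_j+\sqrt T. \]
In this case a negative gate gives label $2$ or $3$ according as the \emph{splitter} $j\big((r+2\sigma)/p_j-\sigma\big)+\xi'$ is negative or positive.
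\item \emph{Anchors.} All remaining points are distinct and have gate $s+\xi$.
\end{itemize}
The rule with a splitter is a limit of linear-score rules, which is enough for the proof.

Informally, the anchors force $s$ to be of order $\sqrt\Lambda$, and the Gaussian weight then favors negative $r$. The targets are predicted correctly only if $r$ is raised. Stopping inside the barrier fragments the volume, and crossing it costs about $M^2\sqrt\Lambda\,T$ in log-volume. Staying below it costs about $\Delta_j^2$ for each barrier point that happens to be labeled. The sum of $\Delta_j^2$ over the levels is of order $T^3$ for two labels and $T^2$ for three, which accounts for the two exponents.

\section{Conclusions}

We determined the order of the worst-case error of the exact large volume principle for realizable problems with $l\le n/2$, in terms of dimension and, for a fixed number of labels, in terms of margin. The principle is optimal for halfspaces when the labeled and unlabeled sets have comparable sizes. It deteriorates as unlabeled data are added, and batching prevents this deterioration.

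The results are statistical and do not address the cost of finding the largest class. Theorem~\ref{thm:margin}(a) covers every $\cH_{P,Q}$. The lower bounds for $c\ge3$ use general label-dependent features, and we do not know whether they can be attained with a Kronecker product $P\otimes Q$.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use four published facts.
\begin{itemize}
\item A nonzero linear function of a random vector with a log-concave density has a log-concave density and distribution function \citep{prekopa73}.
\item For any vectors $a_i$ and $t>0$, $\mu\{|\ip{a_i}{w}|<t\text{ for all }i\}\ge\prod_i\mu\{|\ip{a_i}{w}|<t\}$ \citep{sidak67}.
\item If $\nu$ is $\mu$ conditioned on a convex set, the closed $t$-neighborhood of a set $S$ has $\nu$-measure at least $\Phi(\Phi^{-1}(\nu(S))+t)$ \citep{bakry96,caffarelli00}.
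\item For disjoint $S_1,\ldots,S_m\subseteq[n]$, the probability that $I$ meets all of them is at most $\prod_j\Pr(I\cap S_j\ne\emptyset)$, by negative association \citep{joagdev83}.
\end{itemize}
A fixed set $S$ of $k\le n-l$ points avoids $I$ with probability $\prod_{j=0}^{k-1}(1-l/(n-j))$. Hence
\begin{equation}\label{eq:avoid}
\Pr(S\cap I=\emptyset)\le e^{-kl/n},\qquad\text{and}\qquad
\Pr(S\cap I=\emptyset)\ge e^{-3kl/n}\ \text{ if }k\le n/4.
\end{equation}

The next two lemmas hold for any finite family of open convex cones $K_i\subset\bR^d$ with nonempty intersection, with $V_J$, $\mu_J$ and $b_J$ defined as before. For $i\notin J$, put $q_{i,J}=1-\mu_J(K_i)$.

\begin{lemma}\label{lem:shift}
Let $v\in V_J$. For $i\in J$, let $F_i(\tau)=\mu_{J\setminus i}\{w\mid w+\tau v\notin K_i\}$. Then
\begin{equation}\label{eq:shift}
\sum_{i\in J}\liminf_{\tau\downarrow0}\frac{F_i(0)-F_i(\tau)}{\tau(1-F_i(0))}\le\ip{b_J}{v}.
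\end{equation}
If all the $K_i$ are halfspaces, then $\sum_{i\in J}q_{i,J\setminus i}\le2d$.
\end{lemma}

\begin{proof}
For $\tau>0$ we have $K_i+\tau v\subseteq K_i$. The sets $\{w\in V_{J\setminus i}\setminus K_i\mid w+\tau v\in K_i\}$ are therefore disjoint subsets of $(V_J-\tau v)\setminus V_J$. Dividing their measures by $\mu(V_J)$ gives
\[ \sum_{i\in J}\frac{F_i(0)-F_i(\tau)}{1-F_i(0)}\le\frac{\mu(V_J-\tau v)}{\mu(V_J)}-1
=\int e^{\tau\ip{w}{v}-\tau^2\|v\|^2/2}\,d\mu_J(w)-1. \]
Dividing by $\tau$ and letting $\tau\downarrow0$ proves \eqref{eq:shift}.

Now let $K_i=\{\ip{a_i}{w}>0\}$ and take $v=b_J$. Conditioning on a cone does not change the law of $\|w\|$, so $\|b_J\|^2\le d$. Fix $i$ with $q=F_i(0)>0$, and let $Z=\ip{a_i}{w}/\ip{a_i}{b_J}$ under $\mu_{J\setminus i}$. Then $\bE[Z\mid Z>0]=1$. The function $F_i(\tau)=\Pr(Z\le-\tau)$ is log-concave on $\bR$, and $Z$ has a continuous positive density near $0$. With $\beta=-F_i'(0)/q>0$ we get $F_i(-z)\le qe^{\beta z}$, and hence
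\[ 1-q=\int_0^\infty(1-F_i(-z))\,dz\ge\frac{\ln(1/q)-(1-q)}{\beta}\ge\frac{(1-q)^2}{2\beta}. \]
The $i$-th term of \eqref{eq:shift} is thus $\beta q/(1-q)\ge q/2$.
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose that $\sum_{i\in J}q_{i,J\setminus i}\le D$ for every $J$. Put $g(J)=1/\mu(V_J)$, and fix an index set $L$.
\begin{enumerate}
\item[(a)] If $J$ keeps each element of $L$ independently with probability $p\in(0,1]$, then $\bE g(J)\ge p^Dg(L)$.
\item[(b)] If $|L|=l\ge4D$ and $J$ is a uniform $\lceil l/2\rceil$-subset of $L$, then $\bE g(J)\ge4^{-D}g(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumption says that $\sum_{i\in J}(g(J)-g(J\setminus i))\le Dg(J)$. In (a), the expectation of the left side is $p\,\frac{d}{dp}\bE g(J)$, so $p^{-D}\bE g(J)$ is nonincreasing in $p$. In (b), let $g_j$ be the average of $g$ over the $j$-subsets of $L$. Then $g_{j-1}\ge(1-D/j)g_j$, so $g_{\lceil l/2\rceil}\ge(1-2D/l)^{l/2}g_l\ge4^{-D}g_l$.
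\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

The proof is a volume-weighted form of the sampling argument of \citet{clarkson89}. The case $k=0$ is trivial, so let $k\ge1$. The labels of $k$ points are determined by at most $kc^2$ hyperplanes. The number of their labelings is therefore at most
\[ \binom{kc^2+d}{d}\le G(k):=\big(ec^2(1+k/d)\big)^d. \]
Let $\cC$ be a largest class in $V_{J_0}$, and suppose that its error set $S$ has at most $k$ points. Since $\cC\subseteq V_{[n]\setminus S}\subseteq V_{J_0}$, it is also a largest class in $V_{[n]\setminus S}$. Up to a null set, this cone is a union of at most $G(k)$ classes. Hence
\begin{equation}\label{eq:share}
\mu(\cC)\ge\mu(V_{[n]\setminus S})/G(k).
\end{equation}

Let $J$ contain each point independently with probability $p=d/(d+k)$. We claim that
\begin{equation}\label{eq:blockthin}
\bE\big[1/\mu(V_J)\bigm|J\cap S=\emptyset\big]\ge(p/c)^{2d}/\mu(V_{[n]\setminus S}).
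\end{equation}
To see this, keep each of the $c-1$ halfspaces of each point outside $S$ independently with probability $p/c$. A point has a kept halfspace with probability at most $p$. We can thus couple the two experiments so that $V_J$ lies in the intersection of the kept halfspaces. Lemmas~\ref{lem:shift} and~\ref{lem:thin}(a), applied to the halfspaces, give \eqref{eq:blockthin}.

Classes are disjoint, and $\cC\subseteq V_J$ exactly when $J$ avoids the error set of $\cC$. Summing over the selectable classes with at most $k$ errors and using \eqref{eq:share} and \eqref{eq:blockthin}, we obtain
\[ 1\ge\bE\sum_{\cC}\frac{\mu(\cC)\,\mathbf 1\{\cC\subseteq V_J\}}{\mu(V_J)}
\ge\sum_{\cC}\frac{(1-p)^k(p/c)^{2d}}{G(k)}. \]
Since $(1-p)^{-k}\le e^d$ and $1/p=1+k/d$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:dim}: upper bounds}

A class can be returned only if it is selectable and its error set avoids $I$. We have $(1+k/d)^{3d}\le(6n/l)^{3d}e^{kl/(2n)}$. By Theorem~\ref{thm:count} and \eqref{eq:avoid}, LVT makes at least $k_0$ errors with probability at most
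\[ \sum_{k\ge k_0}(e^2c^4)^d(1+k/d)^{3d}e^{-kl/n}
\le\big(e^2c^4(6n/l)^3\big)^d\,\frac{4n}{l}\,e^{-k_0l/(2n)}. \]
As $n-l\ge n/2$, this proves \eqref{eq:tail}. Integrating over $\delta$ gives $\bE\err\le C(d/l)\ln(cn/l)$.

The remaining bound is the standard double-sample argument. Let $I'$ be a uniform $l$-subset of $[n]\setminus I$. The expected number of errors on $I'$ is $l\,\bE\err$. Given $I\cup I'$, there are at most $G(2l)$ labelings of this set, and one with $j$ errors is consistent with $I$ with probability at most $2^{-j}$. Therefore
\[ l\,\bE\err\le\log_2G(2l)+2\le Cd\ln(cl/d). \]
Together with $\err\le1$, these bounds give the stated minimum. \qed

\subsection{Proof of Theorem~\ref{thm:dim}: lower bound}\label{app:dimlow}

\paragraph{The baseline.}
For each of the first $d-1$ coordinates, take $\lceil n/(4l)\rceil$ copies of a point classified by the sign of that coordinate, and choose its true label by a fair coin. Let the remaining points depend on the last coordinate only. By a union bound, each of the $d-1$ groups avoids $I$ with probability at least $1/4$. Any rule then errs on half of that group in expectation. So for any rule, some choice of the labels gives expected test error at least $d/(Cl)$.

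\paragraph{One block.}
Consider a block from Section~\ref{sec:planar}. We show that if no cutting point is labeled and some $S_j$ avoids $I$, then every largest consistent class has at least $k$ errors.

Let $O_j$ be the parallelogram where $z_1$ and $z_1'$ are both in their $j$-th windows. Its area is $4\rho^2/\varepsilon$. On $O_j$ we have $|z_1-j|<\rho$ and $|z_2-j^2|<2\rho/\varepsilon=1/8$. For every $i\in[m]$, the value $z_2-2iz_1+i^2$ is then within $1/4$ of $(i-j)^2$. So $O_j$ lies in the box and violates only the $j$-th constraint \eqref{eq:ear}. All predicted labels are constant on $O_j$, and they are correct on $I$.

In the box, $0<z_1'-z_1<1/4$, so windows with different indices do not meet there. Also, every $O_i$ is disjoint from $\Pi$. A class inside $\Pi$ therefore confines one of $z_1,z_1'$ to an interval of length at most $\rho/2$, and the other to an interval of length at most $2\rho$. Its area is at most $\rho^2/\varepsilon$.

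The measure of cones has density proportional to $(1+\eta^2(z_1^2+z_2^2))^{-3/2}$ in these coordinates. For small $\eta$, this varies by a factor less than $2$ on the box. Thus the class containing $O_j$ is larger than every class inside $\Pi$. The homogeneous box constraints imply $w_0>0$, so every other class violates one of the $m+4$ constraints and has at least $k$ errors.

\paragraph{Many blocks.}
Place $\lfloor d/3\rfloor$ blocks in orthogonal copies of $\bR^3$, each with at most $3n/d$ points. Any unused points become extra copies of a box constraint. Volumes factor over the blocks, so LVT selects a largest consistent class in each block. Put $X=\min\{n/l,l/d\}$. We make two choices of parameters.

First, suppose that $X$ exceeds a large absolute constant. Use only two labels, and take
\[ m=\lfloor X^{1/4}\rfloor,\qquad k=\lfloor n\ln m/(12l)\rfloor, \]
with disjoint sets $S_j$. There are at most $Cm^3\le n/(4l)$ cutting points in a block, so a block has at most $(m+4)k+n/(4l)\le n/d$ points. No cutting point of the block is labeled with probability at least $3/4$. By \eqref{eq:avoid} and negative association, $I$ meets every $S_j$ with probability at most $(1-m^{-1/4})^m\le1/4$. Each block contributes at least $k/2$ expected errors, and so $\bE\err\ge d\ln X/(Cl)$.

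Second, suppose that $c$ and $l/d$ exceed a large absolute constant. Take
\[ m=\lfloor c^{1/4}\rfloor,\qquad n_0=\lfloor n/d\rfloor,\qquad
k=\lfloor\min\{n\ln m/(12l),\,n_0/8\}\rfloor. \]
Two cutting points per block now suffice, and both are unlabeled with probability at least $1/5$. Choose the $S_j$ as independent uniform $k$-subsets of a pool of $n_0$ points. This is allowed because $m\le c-1$, and a block has at most $n_0+4k+2\le3n/d$ points.

By Chebyshev's inequality, with probability at least $0.99$ at most $3n_0l/(2n)$ points of the pool are labeled. For such an $I$, the sets $S_j$ avoid $I$ independently, each with probability at least
\[ \Big(1-\frac{12l}{7n}\Big)^k\ge e^{-6kl/n}\ge m^{-1/2}. \]
One of them does so with probability at least $0.99$. Each block thus contributes at least $k/10$ expected errors. Some fixed choice of the sets gives $\bE\err\ge\min\{1,(d/l)\ln c\}/C$.

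If $l/d$ or $\max\{c,X\}$ is bounded by an absolute constant, the baseline proves the theorem. Otherwise we use the first choice when $X\ge c$ and the second when $c>X$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}(a)}

\paragraph{Step 1: the true class.}
Let $t=\sqrt{2\Lambda}$, and let $S$ be the symmetric set where $|\ip{a_{i,j}}{w}|<t$ for all $i,j$. Then $tw^*+S\subseteq V_{[n]}$. Symmetry and Jensen's inequality give $\mu(tw^*+S)\ge e^{-t^2M^2/2}\mu(S)$. \v{S}id\'ak's inequality gives $\mu(S)\ge(1-e^{-\Lambda})^{(c-1)n}\ge e^{-2(c-1)M^2}$. Hence
\begin{equation}\label{eq:true}
\mu(V_{[n]})\ge e^{-2cM^2\Lambda}.
\end{equation}
By Jensen's inequality again, $e^{\|b_J\|^2}\le\int e^{\ip{b_J}{w}}d\mu_J\le e^{\|b_J\|^2/2}/\mu(V_J)$. So for every $J$,
\begin{equation}\label{eq:A}
\ip{b_J}{w^*}\le A:=2M^2\sqrt{c\Lambda}.
\end{equation}

\paragraph{Step 2: one point under a shift.}
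For $i\notin J$ and $\tau\ge0$, put $F_{i,J}(\tau)=\mu_J\{w\mid w+\tau w^*\notin K_i\}$. Define
\[ x=\Phi^{-1}(q_{i,J}),\qquad \alpha_{i,J}=\frac{\varphi(x)}{1-\Phi(x)}, \]
with $\alpha_{i,J}=0$ if $q_{i,J}=0$. Let $\ent$ be the binary entropy function. We claim that
\begin{equation}\label{eq:alphasum}
\sum_{i\in J}\alpha_{i,J\setminus i}\le A\quad\text{for every }J,
\end{equation}
and, dropping the subscripts, that
\begin{equation}\label{eq:three}
q\le C\alpha,\qquad \int_0^\infty F(\tau)\,d\tau\le\alpha,\qquad
\int_0^\infty\tau\ent(F(\tau))\,d\tau\le C\alpha.
\end{equation}

If $q=0$, then $F$ vanishes, so assume $q>0$. The function $Z(w)=\min_{j\ne y_i}\ip{a_{i,j}}{w}/\ip{a_{i,j}}{w^*}$ is $1$-Lipschitz, and $F(\tau)=\mu_J\{Z\le-\tau\}$. By the isoperimetric inequality, $\zeta=\Phi^{-1}\circ F$ satisfies
\begin{equation}\label{eq:iso}
\zeta(\tau')\le\zeta(\tau)-(\tau'-\tau)\qquad(0\le\tau\le\tau').
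\end{equation}
In particular, $F(\tau)\le\Phi(x-\tau)$. Lemma~\ref{lem:shift} with $v=w^*$, together with \eqref{eq:A}, now gives \eqref{eq:alphasum}.

The normal hazard rate $\alpha$ is increasing in $x$ and is at least $\max\{x,\varphi(x)\}$. Since $\Phi(x)\le\varphi(x)$ for $x\le-1$, the first bound in \eqref{eq:three} follows. The second follows from
\[ \int_0^\infty\Phi(x-\tau)\,d\tau=x\Phi(x)+\alpha(1-\Phi(x))\le\alpha. \]

For the third, only those $\tau$ with $\zeta(\tau)$ finite contribute. By \eqref{eq:iso}, $\tau\le x-\zeta(\tau)$, and the preimage under $\zeta$ of an interval is no longer than that interval. Normal tail estimates give $\ent(\Phi(z))\le C(1+|z|)\varphi(z)$. Hence
\[ \int_0^\infty\tau\ent(F(\tau))\,d\tau\le C\int_{-\infty}^x(x-z)(1+|z|)\varphi(z)\,dz. \]
For $x\ge-1$, this is at most $C(2+x)\le C\alpha$. For $x<-1$, it is at most
\[ C\varphi(x)\int_0^\infty t(1+|x|+t)e^{-|x|t}\,dt\le C\varphi(x)\le C\alpha. \]

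\paragraph{Step 3: the share of the largest class.}
Let $\cE=-\ln\mu_I(\hC)$. We show that
\begin{equation}\label{eq:minent}
\bE\cE\le C_cM^2\min\{\Lambda,(n/l)^\vartheta\sqrt\Lambda\}.
\end{equation}
By \eqref{eq:true}, $\cE\le2cM^2\Lambda$. So we may assume that $T:=(n/l)^\vartheta\le\sqrt\Lambda$.

Let $\nu_\tau$ be the law of $w+\tau w^*$ for $w\sim\mu_I$. It is supported in $V_I$, and
\[ \mathrm{KL}(\nu_\tau\|\mu_I)=\tau\ip{b_I}{w^*}+\tau^2\|w^*\|^2/2\le\tau A+\tau^2M^2/2. \]
Every class has $\mu_I$-measure at most $e^{-\cE}$. Therefore
\[ \cE\le\sum_\cC\nu_\tau(\cC)\ln\frac1{\mu_I(\cC)}
\le\mathrm{KL}(\nu_\tau\|\mu_I)+\sum_\cC\nu_\tau(\cC)\ln\frac1{\nu_\tau(\cC)}, \]
where the second step is the data-processing inequality. The last sum is the entropy of the labeling under $\nu_\tau$. By subadditivity, it is at most
\[ \sum_{i\notin I}\big[\ent(F_{i,I}(\tau))+F_{i,I}(\tau)\ln(c-1)\big]. \]
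Averaging over $\tau\in[T,2T]$ and using \eqref{eq:three}, we get
\[ \cE\le2TA+2T^2M^2+\Big(\frac C{T^2}+\frac{\ln(c-1)}T\Big)\sum_{i\notin I}\alpha_{i,I}. \]
If $J$ is a uniform $(l+1)$-subset of $[n]$, then by \eqref{eq:alphasum},
\[ \bE\sum_{i\notin I}\alpha_{i,I}=\frac{n-l}{l+1}\,\bE\sum_{i\in J}\alpha_{i,J\setminus i}\le\frac nlA. \]
For $c=2$, the term $\ln(c-1)$ vanishes and $n/l=T^3$. For $c\ge3$, we have $n/l=T^2$. Also $TM^2\le A$. In both cases $\bE\cE\le C_cTA$, which proves \eqref{eq:minent}.

\paragraph{Step 4: from the share to the error.}
By \eqref{eq:alphasum} and \eqref{eq:three}, Lemma~\ref{lem:thin} applies with $D=CA$. We may take $D\ge1$, since necessarily $M\ge1$. If $l<4D$, then $\Gamma\ge1/C_c$ and there is nothing to prove.

Otherwise, let $J$ be a uniform $\lceil l/2\rceil$-subset of $I$. Put $\lambda=\lfloor l/2\rfloor/n$, and let $k(w)$ be the number of errors of $w$. Given $J$, the set $I\setminus J$ is a uniform $\lfloor l/2\rfloor$-subset of $[n]\setminus J$. So a fixed $w\in V_J$ belongs to $V_I$ with probability at most $e^{-\lambda k(w)}$. Conditioning first on $I$ and then on $J$ gives
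\[ \bE\int e^{\lambda k(w)}\,d\mu_I(w)
\le4^D\,\bE\Big[\frac1{\mu(V_J)}\int_{V_I}e^{\lambda k(w)}\,d\mu(w)\Big]\le4^D. \]
The class $\hC$ alone contributes $\exp(\lambda(n-l)\err-\cE)$ to the first integral. By Jensen's inequality,
\[ \lambda(n-l)\,\bE\err\le\bE\cE+D\ln4. \]
Since $\lambda(n-l)\ge l/6$, the result follows from \eqref{eq:minent} and $\err\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:margin}(b)}\label{app:marlow}

We use the construction and notation of Section~\ref{sec:barrier}. The constants are chosen in the order $R$, $\epsilon$, $C_0$. Taking $C_0$ large makes $l$, $\Lambda$, $N$ and $m$ as large as needed, and gives $n\ge M^2e^\Lambda/2$.

\paragraph{Size and margin.}
The targets and their copies number at most $n/4$. The barrier has at most $N(RT+1)\le C_RM^2\Lambda^{3/2}\le n/4$ points. So there are at least $n/2$ anchors.

Every level has $\Delta_j\le3T\le\sqrt\Lambda$. At $w=(\sqrt B,3\sqrt B,0,\ldots,0)$ we have $s=1$ and $r=2$, so every gate is at least $1$. The coefficient vector of each gate has squared norm at most $1+5/B\le2$. Thus $w^*=\sqrt2\,w$ satisfies the normalized margin conditions for all gates, and $\|w^*\|^2=20B<M^2$. The true class is the set where all gates are positive, so \eqref{eq:true} shows that
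\begin{equation}\label{eq:big}
\mu(\hC)\ge e^{-6M^2\Lambda}.
\end{equation}

\paragraph{A likely event.}
The sum of $(1+\Delta_j)^2$ over the levels is at most $T^3$ for $c=2$. For $c=3$ it is at most $C_RT^2$, because $\sum_jj^{-2}$ converges and there are $RT+1$ levels when $T\ge1$. In both cases it is at most $C_R\epsilon n/l$. By Markov's and Chebyshev's inequalities, with probability at least $0.98$ at least $l/4$ anchors are labeled and
\begin{equation}\label{eq:good}
\sum_{\text{labeled barrier points}}(1+\Delta_j)^2\le C_R\,\epsilon N.
\end{equation}
Fix such an $I$, and let $\hC$ be any largest consistent class. We show that $\hC$ mislabels every target that has no labeled copy.

Given $(s,r)$, the predicted labels of distinct points are independent under $\mu$. So the volume of a class is $\int U(s)W(s,r)\,d\mu$, where $U$ is the conditional probability of its anchor labels and $W$ is that of its other labels.

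\paragraph{The anchors fix the scale.}
We have $\mu\{\sigma>20\}\le e^{-200B\Lambda}=e^{-8M^2\Lambda}$. If $|\sigma|\le1$, then whatever the anchor labels are,
\[ U(s)\le\Phi(\sqrt\Lambda)^{n/2}\le\exp(-M^2e^{\Lambda/4}/4), \]
where we used $\Phi(-\sqrt\Lambda)\ge e^{-3\Lambda/4}$ for large $\Lambda$. If $\sigma<-1$, the labeled anchors give $U(s)\le e^{-l\Lambda/8}$. For large $C_0$, comparison with \eqref{eq:big} yields
\begin{equation}\label{eq:scale}
\mu(\hC\cap\{\sigma\notin[1,20]\})\le\mu(\hC)/4.
\end{equation}

\paragraph{Inside the barrier.}
Let $\sigma\in[1,20]$, and put $\chi=-\ln\Phi(20)\in(0,1/2)$. We claim that every labeling satisfies
\begin{equation}\label{eq:inside}
W(s,r)\le e^{-\chi N}\qquad(-1\le r<T-1).
\end{equation}
The range is empty if $T=0$. Otherwise it suffices to find a level at which every label has conditional probability at most $\Phi(20)$.

For $c=2$, some level has $|r-j\sigma|\le20$. For $c=3$, put $x=r/\sigma+2\in[1,T+1]$ and take $j=\lfloor R(T+1)/x\rfloor$. Then $j/(j+1)<x/p_j\le1$. The conditional mean of the splitter is $j\sigma(x/p_j-1)\in[-20,0]$, and that of the gate is negative. This proves \eqref{eq:inside}.

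\paragraph{Below the barrier.}
Define a consistent class $\cC_0$ as follows. It has the same anchor labels as $\hC$. It gives label $1$ to all targets and all labeled barrier points, and label $2$ to all unlabeled barrier points. Let $W_0$ be its second factor, and let $\sigma\in[1,20]$ and $r\in[-R-1,-R]$.

We use $-\ln\Phi(-z)\le C(1+z)^2$ and $-\ln\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. By \eqref{eq:good} and $m\le\epsilon N$, the targets and the labeled barrier points contribute at most $C_R\epsilon N$ to $-\ln W_0$.

An unlabeled barrier point at level $j$ has gate mean at most $-R-\Delta_j$. For $c=3$ its splitter mean is at most $-j$, because $r+2\sigma\le0$. The total contribution of these points, divided by $N$, is therefore at most
\[ e^{-R^2/2}\sum_{j\ge0}e^{-j^2/2}\quad(c=2),\qquad
(RT+1)e^{-(R^2+T)/2}+\sum_{j\ge R}e^{-j^2/2}\quad(c=3). \]
Both bounds tend to zero as $R\to\infty$, uniformly in $T$. Choose $R$ so that they are at most $\chi/4$, and then $\epsilon$ so that $C_R\epsilon\le\chi/4$. This gives
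\begin{equation}\label{eq:below}
W_0(s,r)\ge e^{-\chi N/2}\qquad(-R-1\le r\le-R).
\end{equation}

\paragraph{Comparison of the volumes.}
Fix $s$ with $\sigma\in[1,20]$. The conditional density $f$ of $r$ under $\mu$ is proportional to $e^{-B(r+s)^2/2}$. For large $\Lambda$ we have $(\ln f)'\le-B\sqrt\Lambda/2\le-1$ on $[-R-1,\infty)$. In particular, $\int_z^\infty f\le f(z)$ on this range, and $f(T-1)\le f(-R)e^{-N/2}$. Let $W$ be the second factor of $\hC$. By \eqref{eq:inside} and \eqref{eq:below},
\begin{align*}
\int_{-1}^\infty fW\,dr&\le f(-1)e^{-\chi N}+f(T-1)\le2f(-R)e^{-\chi N},\\
\int_{\bR}fW_0\,dr&\ge f(-R)e^{-\chi N/2}.
\end{align*}
For large $N$, the first integral is at most a quarter of the second. Multiplying by the common factor $U(s)$ and integrating over $s$, we get
\[ \mu(\hC\cap\{\sigma\in[1,20],\ r\ge-1\})\le\mu(\cC_0)/4\le\mu(\hC)/4. \]
With \eqref{eq:scale}, this shows that $r<-1$ on at least half of the volume of $\hC$.

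Suppose that $\hC$ gives label $1$ to a target with no labeled copy. Changing the label of all its copies preserves consistency and multiplies $W$ by $\Phi(-r)/\Phi(r)$. This ratio exceeds $5$ for $r<-1$. The new class then has volume at least $\frac52\mu(\hC)$, a contradiction.

By \eqref{eq:avoid}, a given target has no labeled copy with probability at least $e^{-3}$. Consequently,
\[ \bE\err\ge\frac{(e^{-3}-0.02)\,m\lfloor n/l\rfloor}{n-l}\ge\frac{m}{Cl}\ge\frac\Gamma C, \]
where the last step uses $T+1\ge\epsilon\min\{\sqrt\Lambda,(n/l)^\vartheta\}$.

\paragraph{Realization by linear scores.}
For $c=3$, give a barrier point with gate $g$ and splitter $g'$ the scores $(g,-\eta g',\eta g')$. As $\eta\downarrow0$, the volume of each labeling tends to the value analyzed above. There are finitely many labelings and finitely many sets $I$. So for small $\eta$, every largest consistent class corresponds to a largest consistent class of the limit. Our bound holds for all such classes and therefore persists. The margin condition also persists, because $20B<M^2$.

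For $c=2$, add a new private coordinate with a small coefficient $\eta$ to the gate of each of the $n$ points, including the copies. The same continuity argument applies. The covariance matrix of the gates is now nonsingular, and its inverse is the required $Q$. \qed

\end{document}
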